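\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\xsig}{\mathbf{x}}
\newcommand{\usig}{\mathbf{a}}
\newcommand{\dsig}{\mathbf{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\med}{med}

\title{A Quantitative Level Set Theorem for Hamilton-Jacobi Reachability, with Sharp Exponent for Polynomial Games in Dimension 14 and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi Reachability obtains safe and unsafe sets by thresholding a value function, which in practice is known only up to an error $\epsilon$.
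For finite-horizon games on $\R^n$ with locally Lipschitz dynamics, bounded trajectories, and a continuous payoff, we show that at almost every threshold the local Hausdorff error in these sets is $O(\epsilon^{1/n})$, up to a logarithm.
Our main result is that for $n\ge14$ this exponent cannot be improved, even for autonomous polynomial dynamics and a half-space target.
For each $\alpha>1/n$ there is such a game in which shifting the target by $\epsilon$, anywhere within an interval of positions, moves the unsafe set by at least a constant times $\epsilon^\alpha$.
In the same game, every level in the interval is a critical value, and a dense set of levels have level sets with interior.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi Reachability (HJR) certifies a control system by solving a differential game and thresholding its value function \cite{MBT,FCTS}.
The results that justify the thresholding are the level set theorems.
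Hirsch, McEneaney, Fisac, Tomlin, and Herbert \cite{HMFTH} recently showed that the classical versions can misclassify states on the threshold itself.
They proved a correct version under a convexity hypothesis on the dynamics and a closure hypothesis on the failure set.

All of these theorems concern the exact value function of an exactly known target, and an analyst has neither.
The disputed states are harmless if the level set is thin and moves little under perturbation, and thinness is sometimes adopted as an assumption \cite{Oh}.
An individual level set can have interior \cite{BSS}, so one cannot hope for this at every threshold.
But the threshold is a safety margin that the analyst may choose, which suggests the following question.
At a \emph{typical} threshold, if the value is known to within $\epsilon$, how well are the safe and unsafe sets known?

There are good reasons to expect the answer $O(\epsilon)$ for well-behaved data.
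For convex Hamiltonians, lower bounds on the gradient of the value function propagate in time \cite{Ley}.
Subanalytic functions obey nonsmooth Morse-Sard theorems \cite{BDL,Ioffe}, which give a linear rate at almost every level, and Riemannian distance functions have a Morse-Sard theorem of their own \cite{Rifford}.
Optimal costs need not be subanalytic \cite{LS}, but this does not by itself say anything about typical levels.
The classical functions that misbehave on a whole interval of levels are built by hand and have finite smoothness \cite{Whitney,Yomdin}.

We show that for games this expectation fails as badly as it can.
Specifically, we 1) prove a level set theorem with exponent $1/n$ at almost every threshold, using neither convexity nor closure, 2) prove that for $n\ge14$ this exponent is optimal among polynomial games with a half-space target, and 3) show that such games can violate the Morse-Sard property and can have fat level sets at a dense set of thresholds.
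The first result is a short counting argument.
The substance lies in the other two, where the data are algebraic and all of the irregularity has to be produced by optimal play.
We know of no earlier polynomial game with any of these properties.

Several ingredients are borrowed.
The digit construction in Section \ref{sec:sard} follows Whitney \cite{Whitney}.
Iterating a map with two alternating registers is a device used by Branicky \cite{Branicky}.
We run it on a self-similar time scale, as in Fuller's chattering \cite{Fuller}, and enforce it by exact penalties \cite{Clarke}.
The identity that removes the nonsmooth terms is a variant of one of Henriksen and Isbell \cite{HI}.

\section{Setup}
We study the system
\begin{equation}\label{eq:dyn}
\dot{\xsig}(s)=f(\xsig(s),\usig(s),\dsig(s)),\qquad s\in[t,0],
\end{equation}
where $t<0$ and $f:\R^n\times\mathcal A\times\mathcal B\to\R^n$.
The controller chooses $\usig$ and the disturbance chooses $\dsig$.
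Two assumptions are in force throughout.

\begin{assumption}\label{as:lip}
The sets $\mathcal A$ and $\mathcal B$ are compact subsets of Euclidean spaces. The map $f$ is continuous, and it is locally Lipschitz in $x$ uniformly in $(a,b)$.
\end{assumption}

\begin{assumption}\label{as:bdd}
The solutions of \eqref{eq:dyn} that start in a bounded set exist on $[t,0]$ and remain in a bounded set.
\end{assumption}

\begin{definition}[Polynomial game]
The game is \emph{polynomial} if $\mathcal A$ and $\mathcal B$ are standard simplices and
\[
f(x,a,b)=\sum_{i,j}a_ib_jF_{ij}(x)
\]
for polynomial vector fields $F_{ij}$.
\end{definition}

\begin{remark}\label{rem:cutoff}
A polynomial game is affine in each player's input, so it meets the convexity hypothesis of \cite{HMFTH}.
Assumption \ref{as:bdd} replaces the linear growth condition used there.
That condition can be restored, without changing any trajectory from a given bounded set, by multiplying $f$ by a smooth cutoff.
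\end{remark}

\subsection{Signals, strategies, and trajectories}
Signals are measurable maps from $[t,0]$ to $\mathcal A$ or $\mathcal B$.
We write $\xsig_x^{\usig,\dsig}$ for the solution of \eqref{eq:dyn} with $\xsig(t)=x$.
A map $\gamma$ from control signals to disturbance signals is \emph{non-anticipative} if, for every $s$, signals that agree a.e. on $[t,s]$ have images that agree a.e. on $[t,s]$.
The set of such maps is $\Gamma$.

\subsection{Description of the game}
Let $J$ be a real functional on $C([t,0];\R^n)$, continuous in the uniform norm.
The value function
\[
v(x)=\inf_{\gamma\in\Gamma}\sup_{\usig}J\big[\xsig_x^{\usig,\gamma[\usig]}\big]
\]
is finite and continuous, by Gronwall's inequality and the Arzel\`a-Ascoli theorem.

Given a threshold $c$, the \emph{unsafe set} $\G_c$ consists of the states from which some $\gamma\in\Gamma$ forces $J\le c$ against every $\usig$.
The \emph{safe set} $\mathcal L_c$ is its complement.
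From the definitions,
\begin{equation}\label{eq:sandwich}
\{v<c\}\subseteq\G_c\subseteq\{v\le c\}.
\end{equation}
We use no other property of $\G_c$.
Our results therefore also hold when failure means $J<c$, as it does for closed targets.

We measure errors on $K=[-1,1]^n$. Any other cube can be handled by an affine change of variables.
For $S,S'\subseteq\R^n$, let
\[
d_K(S,S')=\max\Big\{\sup_{x\in S\cap K}\dist(x,S'),\sup_{x\in S'\cap K}\dist(x,S)\Big\},
\]
with $\sup\emptyset=0$.
The \emph{set error} $\rho(c,\epsilon)$ is the supremum of
\[
\max\big\{d_K(\{\hat v\le c\},\G_c),\ d_K(\{\hat v>c\},\mathcal L_c)\big\}
\]
over all functions $\hat v$ with $|\hat v-v|\le\epsilon$.

\section{Level Set Theorem}
The first theorem applies to every game of the previous section.

\begin{theorem}\label{thm:upper}
For each integer $k\ge1$ there is a set $V_k$ of at most $2k^n$ real numbers such that
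\[
\rho(c,\epsilon)\le 2\sqrt n/k\quad\text{whenever}\quad\dist(c,V_k)>\epsilon .
\]
Moreover, as $\epsilon\to0$:
\begin{itemize}
\item[(i)] $\rho(c,\epsilon)\to0$ for all but countably many $c$;
\item[(ii)] $\rho(c,\epsilon)=O\big(\epsilon^{1/n}|\log\epsilon|^{2/n}\big)$ for a.e. $c$;
\item[(iii)] $K\cap\{|v-c|\le\epsilon\}$ has volume $O(\epsilon)$ for a.e. $c$.
\end{itemize}
\end{theorem}

Our main theorem says that algebraic data do not improve the exponent in (ii).

\begin{theorem}\label{thm:main}
Let $n\ge14$ and $\alpha>1/n$.
There are a polynomial game on $\R^n$ satisfying Assumptions \ref{as:lip} and \ref{as:bdd}, an initial time $t<0$, a nonconstant affine function $g$, and a constant $\beta>0$ such that the following hold, both for $J[\xsig]=g(\xsig(0))$ and for $J[\xsig]=\max_s g(\xsig(s))$.
\begin{itemize}
\item[(i)] Whenever $0\le c<c'\le1$, some point of $\G_{c'}\cap K$ lies at distance at least $\beta(c'-c)^\alpha$ from $\G_c$. In particular,
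\[
\rho(c,\epsilon)\ge\beta\epsilon^\alpha\quad\text{for all }c\in[0,1),\ 0<\epsilon\le1-c .
\]
\item[(ii)] For every dyadic rational $c\in[0,1)$, the level set $\{v=c\}$ has nonempty interior.
\item[(iii)] For every $c\in[0,1]$, there is a point of $\{v=c\}$ at which $v$ is differentiable with $\nabla v=0$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} is a worst-case statement and makes no claim about generic games.
The game, including its degree and number of inputs, depends on $n$ and $\alpha$.
We do not determine the optimal exponent for $2\le n\le13$, nor whether the logarithm in Theorem \ref{thm:upper} is needed for polynomial games.
\end{remark}

\subsection{Interpretation in goal reaching}
With $J[\xsig]=\max_s g(\xsig(s))$, the controller tries to reach the open half-space $\{g>c\}$, and changing $c$ translates this target.
The convexity and closure hypotheses of \cite{HMFTH} both hold, so $\G_c=\{v\le c\}$ exactly.
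Even so, locating the unsafe set to within $r$ requires locating the target to within order $r^{1/\alpha}$, and $1/\alpha$ can be arbitrarily close to $n$.
No choice of margin in $[0,1)$ avoids this.
The thresholding step thus has a curse of dimensionality of its own, separate from the cost of computing $v$.
By Theorem \ref{thm:upper}(iii), a validation that only measures misclassified volume will not detect it at a typical threshold.

Both players are needed for this behavior.
Suppose that $f$ does not depend on $a$, and let $x\in K$ satisfy $v(x)\le c+\epsilon$ for the payoff $g(\xsig(0))$.
Take an $\epsilon$-optimal disturbance, displace the endpoint by $O(\epsilon)$ so that $g<c-\epsilon$, and solve backward with the same signal.
This gives a point of $\{v<c-\epsilon\}$ within $O(\epsilon)$ of $x$, so the unsafe set has linear error at every threshold.
Likewise, if $f$ does not depend on $b$, the safe set has linear error.
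In this sense a lone player's winning set for the terminal payoff is always stable.

\subsection{Interpretation in obstacle avoidance}
Replace $F_{ij}$ by $F_{ji}$ and use the payoff $\min_s(-g)(\xsig(s))$.
This is the obstacle avoidance problem of \cite{MBT} with a half-space obstacle.
The Hamiltonian $H(x,p)$ becomes $-H(x,-p)$, so by Theorem \ref{thm:pde} below the value becomes $-v$.
Theorem \ref{thm:main} then holds at the negated thresholds, with the safe sets in place of the unsafe sets.

\section{Obstructions to a Faster Rate}
In this section we build a function $u$ whose level sets behave as in Theorem \ref{thm:main}.
The next section realizes it as a value function.

We write $y_+=\max\{y,0\}$, and $\med$ denotes the median of three numbers.
Piecewise affine functions are continuous and have finitely many pieces.
The $k$th iterate of a map $T$ is $T^k$.

\begin{definition}[Series]\label{def:series}
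Let $T,\chi:\R\to[0,1]$ and $\theta:\R\to\R$ be bounded and piecewise affine.
Let $\lambda=2^{-\ell}$, where $\ell\ge5$ is an integer and $\lambda\Lip T\le1/2$.
The associated \emph{series with input $x_j$} is
\begin{equation}\label{eq:series}
S(x)=\sum_{k\ge0}\lambda^k\,\bar\chi(4^kx_3)\,\theta(T^k(x_j)),
\end{equation}
where $\bar\chi(y)=\int\chi(ry)\,d\mu_\lambda(r)$.
Here $\mu_\lambda$ is a probability measure on $[\sqrt2,2]$ that is specified in Section \ref{sec:proof}. Only this interval matters for now.
\end{definition}

Fix $n\ge14$ and an integer $\nu\ge2$, and put
\[
N=4^\nu,\qquad M=4N,\qquad E=\nu(n-1).
\]
Let $W(y)=\dist(My,2\mathbb Z)$ on $[0,1]$ and $W=0$ elsewhere.
Then $\Lip W=M$, and $W^k(y)=\dist(M^ky,2\mathbb Z)$ on $[0,1]$.

\subsection{Lack of a Sard property}\label{sec:sard}
\begin{lemma}\label{lem:whitney}
There is a sum $\phi(x_1,x_2)$ of two series such that:
\begin{itemize}
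\item[(i)] for all integers $k\ge1$ and $0\le d<N^{2k}$, we have $\phi=dN^{-2k}$ on a square of side $M^{-k}/2$ in $[0,1]^2$;
\item[(ii)] each $c\in[0,1]$ is attained at a point of $[0,1/2]^2$ where $\phi$ is differentiable with zero gradient.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T=W$ on $[0,1/2]$ and $T=0$ elsewhere.
For $d=0,\dots,N-1$, this map sends $I_d=[2d/M,(2d+1)/M]$ affinely onto $[0,1]$.
Choose a piecewise affine $\theta$ that equals $d$ within distance $1/(4M)$ of $I_d$ and vanishes outside $(0,1/2)$.
Taking $\chi\equiv1$, set
\[
\psi(y)=\sum_{i\ge0}N^{-2i}\theta(T^i(y)),\qquad
\phi=\frac{\psi(x_1)}{N}+\frac{\psi(x_2)}{N^2}.
\]

Given digits $d_0,\dots,d_{k-1}$, the conditions $T^i(y)\in I_{d_i}$ for $i<k$ and $T^k(y)\in[1/2,1]$ define an interval of length $M^{-k}/2$.
On it, $\psi=\sum_{i<k}d_iN^{-2i}$.
Since $\phi$ interleaves the base-$N$ digits belonging to $x_1$ and $x_2$, this proves (i).

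Given an infinite sequence of digits, there is a $y$ with $T^i(y)\in I_{d_i}$ for all $i$.
If $|y'-y|\le M^{-k}/4$, then the first $k$ terms of $\psi(y')$ and $\psi(y)$ agree, so $|\psi(y')-\psi(y)|=O(N^{-2k})$.
Since $N^2>M$, it follows that $\psi'(y)=0$.
Every $c\in[0,1]$ has a base-$N$ expansion, which proves (ii).
\end{proof}

\subsection{Long shallow valleys}
The function $\phi$ uses two coordinates, while the exponent $1/n$ requires all $n$ of them.
The difficulty is that our game will need five coordinates as workspace and will forget their initial values.
We therefore take the maximum of two functions that ignore different coordinates.
The maximum is bounded below by the mean, which involves every coordinate, and the two agree wherever the functions tie.

Let $\chi$ equal $1$ on $[5/2,8]$ and vanish outside $(2,10)$.
For $k\ge1$, put $\Sigma_k=4^{-k}[2,4]\subseteq[0,1]$.
If $x_3\in\Sigma_k$, then $\bar\chi(4^ix_3)$ is $1$ for $i=k$ and $0$ for $i\ne k$.
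If $x_3\le0$, it is $0$ for all $i$.
Thus $x_3$ selects a single term of \eqref{eq:series}.

Take $T$ to be $\med(0,\cdot\,,1)$ or $W$, and $\theta$ to be $1$ or $\med(0,\cdot\,,1)$.
This gives series equal to $\lambda^k$, $\lambda^kx_j$, and $\lambda^kW^k(x_j)$ whenever $x_3\in\Sigma_k$ and $x_j\in[0,1]$.
Hence there are finite sums of series $\psi_j$ with input $x_j$, for $3\le j\le n-1$, and $\zeta$ with input $x_3$, such that on these regions
\begin{align*}
\psi_j&=N^{-jk}\Big(\tfrac12\big(M^kx_j-W^k(x_j)\big)-N^k\Big),\\
\zeta&=4N^{-2k}\big(W^k(x_3)-\tfrac12\big).
\end{align*}
The values of $\lambda$ used here are powers of two no larger than $4N^{-2}$, and those paired with $W$ are at most $N^{-2}$.
So they meet Definition \ref{def:series}.
All of the $\psi_j$ and $\zeta$ vanish for $x_3\le0$.

Define
\begin{align}
u_+&=\phi+\zeta+2\sum_{j=3}^{n-6}\psi_j,\quad
u_-=\phi-\zeta+2\sum_{j=n-5}^{n-1}\psi_j,\nonumber\\
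u&=\max\big\{u_++2(x_3)_+^E\,x_n,\ u_-\big\}.\label{eq:u}
\end{align}
Here the subscripts on $u_\pm$ are only labels.
Note that $u=\phi$ where $x_3\le0$.

\begin{lemma}\label{lem:valley}
There is a $C_1\ge1$ with the following property.
For every $c\in[0,1)$ and $k\ge1$, there is a closed ball in $K$ of radius $M^{-k}/4$ such that $u=c$ at its center and $u\ge c-C_1N^{-nk}$ on the whole ball.
\end{lemma}
\begin{proof}
Expand
\[
c=d_2N^{-2k}+\sum_{j=3}^{n-1}d_jN^{-jk}+r,
\]
with integers $0\le d_2<N^{2k}$ and $0\le d_j<N^k$ for $j\ge3$, and with $0\le r<N^{-(n-1)k}$.
Let $Q\subseteq K$ be the box in which $(x_1,x_2)$ lies in the square of Lemma \ref{lem:whitney}(i) for $d_2$, $|x_n|\le1$, and
\[
M^kx_j-2(N^k+d_j)\in[0,1]\qquad(3\le j\le n-1).
\]
On $Q$ these $x_j$ lie in $\Sigma_k$, and the displayed quantity equals $W^k(x_j)$.
Hence $\psi_j=d_jN^{-jk}$ on $Q$.
The mean and the half-difference of the two entries in \eqref{eq:u} are therefore
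\[
c+(x_3^Ex_n-r)\qquad\text{and}\qquad\Delta+\zeta+(x_3^Ex_n-r),
\]
where $\Delta=r+\sum_{j\ge3}\pm d_jN^{-jk}$ is a constant with $|\Delta|\le N^{-2k}$.

Choose $x_3$ in its interval so that $\zeta=-\Delta$. Then $W^k(x_3)\in[1/4,3/4]$.
Put $x_n=r/x_3^E$, which lies in $[0,1/2]$ because $x_3^E\ge2^EN^{-(n-1)k}$.
Put every other coordinate at the center of its interval.
At this point both entries of \eqref{eq:u} equal $c$, and the ball of radius $M^{-k}/4$ around it lies in $Q$.

On $Q$, the gradient of $x_3^Ex_n$ has norm at most $(E+1)x_3^{E-1}\le C_14^kN^{-(n-1)k}$, where $C_1=(E+1)4^{E-1}$.
So on the ball the mean, and with it $u$, is at least $c-C_1N^{-nk}$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}
We first sum a series by an optimal control problem.
We then assemble a game with locally Lipschitz dynamics whose value is $u$, and finally replace it by a polynomial game.
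The last step uses the following standard result (see \cite{ES}, and \cite[Theorem 3]{HSLH} for all three payoffs).

\begin{theorem}[The Hamiltonian determines the value]\label{thm:pde}
Suppose that Assumption \ref{as:lip} holds, $f$ vanishes for $x$ outside a compact set, and $g$ is continuous.
Put $H(x,p)=\max_a\min_bp\cdot f(x,a,b)$ and $\mathcal Hv=\partial_tv+H(x,\nabla v)$.
For the payoffs $g(\xsig(0))$, $\max_sg(\xsig(s))$, and $\min_sg(\xsig(s))$, the value as a function of $(x,t)$ is the unique continuous viscosity solution with terminal data $g$ of
\[
\mathcal Hv=0,\quad \max\{g-v,\mathcal Hv\}=0,\quad \min\{g-v,\mathcal Hv\}=0,
\]
respectively.
\end{theorem}

\subsection{Summing a series in finite time}
Fix the data of a series.
Let $\sigma\in(0,1]$ be the time remaining, and let primes denote $d/d\sigma$.
Put $\tau=-\log_2\sigma$, and call the interval $k\le\tau\le k+1$ \emph{round $k$}.
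The position within a round is recorded by the spiral
\[
z^*(\sigma)=\sigma Z^*(\sigma),\qquad Z^*=e^{2\pi i\tau}.
\]
It solves $\sigma z'=\kappa z$ with $\kappa=1-2\pi i/\ln2$, and it has bounded speed.

Consider the arcs of the unit circle traced by $Z^*$ when $\tau$ lies in
\[
[0,\tfrac14],\qquad[\tfrac12,\tfrac34],\qquad[0,\tfrac34],\qquad[\tfrac12,\tfrac54].
\]
For the $i$th arc, choose $G_i:\mathbb C\to[0,1]$ of the form $\med(0,A_i,1)$, with $A_i$ real affine, such that $G_i=1$ on the arc and $G_i=0$ at all points of the circle at least $1/16$ of a turn away from it.
Let
\[
\omega(\sigma)=c_\lambda\sigma^{\ell-1}\big(1-G_4(Z^*)\big),
\]
where $c_\lambda$ is chosen so that $\omega$ has integral $1$ over round $0$.
By scaling, it has integral $\lambda^k$ over round $k$, where it is supported in $\tau\in[k+\frac14,k+\frac12]$.
The measure $\mu_\lambda$ of Definition \ref{def:series} is the image of $\omega\,d\sigma$ on round $0$ under $\sigma\mapsto\sigma^{-2}$.
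Thus
\begin{equation}\label{eq:weight}
\int_{\text{round }k}\omega(\sigma)\chi(x_3/\sigma^2)\,d\sigma=\lambda^k\bar\chi(4^kx_3).
\end{equation}

For a path $(z,\xi,\eta):[0,1]\to\mathbb C\times\R^2$, write $(Z,X,Y)=(z,\xi,\eta)/\sigma$.
Let $\|z\|=|\mathrm{Re}\,z|+|\mathrm{Im}\,z|$, and define
\begin{align}
P={}&\sigma G_1(Z)|\xi-\eta|+\sigma G_2(Z)|\eta-\sigma T(X)|\nonumber\\
&+\sigma G_3(Z)|\sigma\xi'-\xi|+\sigma G_4(Z)|\sigma\eta'-\eta|,\nonumber\\
L={}&c_\lambda\sigma^{\ell-1}\big(1-G_4(Z)\big)\chi(x_3/\sigma^2)\,\theta(X)\nonumber\\
&+\Lambda_1P+\Lambda_2\|\sigma z'-\kappa z\|.\label{eq:L}
\end{align}
The divisions by $\sigma$ are only apparent.
The functions $\sigma G_i(Z)$, $\sigma T(X)$, and $\sigma\theta(X)$ are piecewise affine in $(\sigma,z,\xi)$, and $\sigma^2\chi(x_3/\sigma^2)$ is piecewise affine in $(\sigma^2,x_3)$.
Since $\ell\ge5$, the cost $L$ is built from its arguments by sums, products, and positive parts.

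\begin{lemma}\label{lem:sum}
For every $R>0$ there are $\Lambda_1,\Lambda_2>0$ with the following property.
Let $x_3,y\in[-1,1]$, and let $S$ be the sum \eqref{eq:series} at input $y$.
Every Lipschitz path whose real components are bounded by $R$ and have speed at most $25$ satisfies
\begin{equation}\label{eq:exact}
\Lambda_2\big(\|z(1)-1\|+|\xi(1)-y|\big)+\int_0^1L\,d\sigma\ \ge\ S .
\end{equation}
Equality holds for a path from $(1,y,y)$ at $\sigma=1$ to the origin at $\sigma=0$ whose real components are bounded by $1$ and have speed at most $25$.
\end{lemma}
\begin{proof}
For equality, take $z=z^*$ and start with $X=Y=y$.
In round $k$, move $Y$ from $T^k(y)$ to $T^{k+1}(y)$, linearly in $\tau$, while $\tau-k\in[\frac5{16},\frac7{16}]$.
Move $X$ in the same way while $\tau-k\in[\frac{13}{16},\frac{15}{16}]$.
Keep each of them constant at all other times.
Then $P=0$, and $X=T^k(y)$ on the support of $\omega$ in round $k$, so \eqref{eq:weight} gives equality.
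The speeds are at most $\max\{|\kappa|,1+16/\ln2\}<25$.

Now take an arbitrary path.
Let $P^*$ be $P$ with $Z^*$ in place of $Z$, and put
\[
L^*=\omega\,\chi(x_3/\sigma^2)\,\theta(X)+\Lambda_1P^*.
\]
With the $G_i$ evaluated at $Z^*$, we have
\begin{align*}
\sigma^{-3}P^*={}&\big(G_1|X-Y|+G_2|Y-T(X)|\big)/\sigma\\
&+G_3|X'|+G_4|Y'|.
\end{align*}
Let $D_k$ be the integral of this expression over round $k$.
Since $\lambda\le1/8$, and $\sigma\ge2^{-k-1}$ on round $k$,
\begin{equation}\label{eq:D}
\sum_k\lambda^kD_k\le8\int_0^1P^*\,d\sigma .
\end{equation}

Let $\delta_k$ be the maximum of $|X-T^k(y)|$ over $\tau\in[k,k+\frac34]$.
The variation of $X$ on this interval is at most $D_k$, so $\delta_0\le|\xi(1)-y|+D_0$.
A quarter of a round has $d\sigma/\sigma$-measure $(\ln2)/4>1/6$.
Hence:
\begin{itemize}
\item $|Y-T(X)|\le6D_k$ at some $\tau\in[k+\frac12,k+\frac34]$;
\item $Y$ varies by at most $D_k+D_{k+1}$ on $[k+\frac12,k+\frac54]$;
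\item $|X-Y|\le6D_{k+1}$ at some $\tau\in[k+1,k+\frac54]$.
\end{itemize}
Together with the bound on the variation of $X$, these give
\[
\delta_{k+1}\le(\Lip T)\,\delta_k+8(D_k+D_{k+1}).
\]
Multiply by $\lambda^{k+1}$, take partial sums, and use $\lambda\Lip T\le1/2$.
In the limit,
\[
\sum_k\lambda^k\delta_k\le2|\xi(1)-y|+34\sum_k\lambda^kD_k .
\]
By \eqref{eq:weight}, the integral of the first term of $L^*$ is at least $S-(\Lip\theta)\sum_k\lambda^k\delta_k$.
So for $\Lambda_1>272\Lip\theta$, \eqref{eq:D} yields
\begin{equation}\label{eq:Lstar}
\int_0^1L^*\,d\sigma\ge S-2(\Lip\theta)\,|\xi(1)-y| .
\end{equation}

It remains to account for $z\ne z^*$.
The $G_i$ are Lipschitz, and the factors that multiply $\sigma G_i(Z)$ in \eqref{eq:L} are bounded.
Therefore
\[
L\ge L^*-C|z-z^*|+\Lambda_2\|\sigma z'-\kappa z\|,
\]
where $C$ depends only on $R$, $\Lambda_1$, and the series.
Since $|z^*|=\sigma$ and $|(z/z^*)'|=\sigma^{-2}|\sigma z'-\kappa z|$,
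\[
|z-z^*|(\sigma)\le\sigma|z(1)-1|+\sigma\int_\sigma^1\frac{|sz'(s)-\kappa z(s)|}{s^2}\,ds .
\]
Fubini's theorem gives
\[
\int_0^1|z-z^*|\,d\sigma\le\tfrac12|z(1)-1|+\tfrac12\int_0^1|\sigma z'-\kappa z|\,d\sigma .
\]
With \eqref{eq:Lstar}, this proves \eqref{eq:exact} for $\Lambda_2>\max\{C,2\Lip\theta\}$.
\end{proof}

\subsection{An auxiliary game}
Call $w=x_n$ the \emph{clock}.
Call $x_{n-5},\dots,x_{n-1}$ the \emph{workspace}, and write it as $(m,z,\xi,\eta)\in\R\times\mathbb C\times\R^2$.
Pair these five coordinates with \emph{partners} $x_{n-10},\dots,x_{n-6}$.
Because $n\ge14$, the partners do not include $x_1$, $x_2$, or $x_3$.
The inputs are $a\in[-1,1]^2$ and $b\in[-25,25]^5$, with the components of $b$ indexed by the workspace.
Put $q=2(x_3)_+^E$.

Let $h$ be odd and piecewise affine, with $h=0$ on $[0,1]$, $h(w)=w-1$ on $[1,2]$, and $h=1$ on $[2,\infty)$.
The clock obeys
\[
\dot w=h(w)+(1-|h(w)|)\,a_1 .
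\]
Thus $|\dot w|\le1$, and from $[-1,1]$ the controller can move the clock at unit speed in either direction.
Once $|w|\ge2$, it moves outward at unit speed whatever the inputs.

The other coordinates are driven by \emph{stages}.
A stage is a control system that runs for one unit of its own time, with $\sigma$ the time remaining.
To place it on a unit interval in $\{|w|\ge2\}$, choose a $C^1$, piecewise quadratic function $\sigma(w)$ that is constant on each side of the interval and falls from $1$ to $0$ as $|w|$ increases across it, with nonzero derivative inside.
Then add $|d\sigma/dw|$ times the velocity of the stage, evaluated at $\sigma(w)$, to the dynamics.
The result is locally Lipschitz, and crossing the interval executes the stage exactly, up to a change of time.

On each side $\pm w\ge2$ we place the following stages, in order of increasing $|w|$.
Coordinates that are not mentioned are held constant.
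\begin{enumerate}
\item (Negative side only.) Each workspace coordinate $y$ and its partner $\tilde y$ move with velocity $\frac\pi2(-\tilde y,y)$. This transfers the initial workspace values to the partners.
\item The workspace moves with velocity $b$.
\item The pair $(m,\xi)$ moves with velocity $\pi a_2(-\xi,m)$.
\item For each series in $u_\pm$ there are three stages. Let $y$ be the coordinate that now holds its input. It is never a workspace coordinate.
\begin{enumerate}
\item The coordinates $(z,\xi,\eta)$ move with the corresponding components of $b$.
\item The coordinate $m$ has velocity $\Lambda_2(\|z-1\|+|\xi-y|)$.
\item The coordinates $(z,\xi,\eta)$ move as in (a), and $m$ has velocity $L$. In \eqref{eq:L}, the derivatives $(z',\xi',\eta')$ are replaced by the corresponding components of $-b$.
\end{enumerate}
\item The coordinate $m$ has velocity $C_0-2q$ on the positive side and $C_0$ on the negative side, where $C_0$ is a large constant.
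\end{enumerate}
Along all plays from $K$, the coordinates $(z,\xi,\eta)$ are bounded by some $R$ that depends only on the number of series.
We take $\Lambda_1$ and $\Lambda_2$ from Lemma \ref{lem:sum} for this $R$.

Finally, choose $w_*$ so that all stages lie in $\{|w|\le w_*-1\}$, and add the term
\begin{equation}\label{eq:tail}
q\,\med\big(0,\tfrac12(w-w_*+1),1\big)
\end{equation}
to $\dot m$.
Set $t=-(w_*+2)$ and $g(x)=m-C_0$.
This game satisfies Assumptions \ref{as:lip} and \ref{as:bdd}.

\begin{lemma}\label{lem:aux}
If $C_0$ is large enough, the auxiliary game has value $u$ on $K$, both for $J[\xsig]=g(\xsig(0))$ and for $J[\xsig]=\max_sg(\xsig(s))$.
\end{lemma}
\begin{proof}
Fix an initial state $x\in K$.
It suffices to prove the lower bound for the first payoff and the upper bound for the second.

Let $\gamma\in\Gamma$, fix a sign, and take $a_1\equiv\pm1$.
The clock ends at $x_n\pm(w_*+2)$, so every stage on that side is completed.
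By non-anticipativity, the state at the start of stage 3 does not depend on later values of $a_2$.
The controller can therefore choose $a_2$ during that stage so as to rotate $(m,\xi)$ onto the nonnegative $m$-axis.
By Lemma \ref{lem:sum}, stage 4 then increases $m$ by at least $u_\pm(x)$.
On the positive side, \eqref{eq:tail} contributes $q(x_n+2)$.
The final value of $g$ is thus at least $u_+(x)+qx_n$ for one sign and at least $u_-(x)$ for the other.
Hence $v(x)\ge u(x)$.

Conversely, let the disturbance steer the workspace to the origin in stage 2, steer $(z,\xi,\eta)$ to $(1,y,y)$ in each stage 4(a), and follow the equality path of Lemma \ref{lem:sum} in each stage 4(c).
For fixed $x$, this input is a function of the current value of $w$, so it is non-anticipative.
Stage 3 now has no effect, and stage 4, if completed, ends with $m=u_\pm(x)$.

Until stage 5 begins, $|m|$ is bounded independently of $C_0$, $x$, and $\usig$.
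So for large $C_0$ we have $g\le\min_Ku$ at all such times, and also $C_0\ge2q$.
From stage 5 onward $m$ is nondecreasing.
Since $w\le x_n+w_*+2$, the term \eqref{eq:tail} contributes at most $q(x_n+2)$, and it is absent on the negative side.
Thus $g\le u(x)$ at all times.
\end{proof}

\subsection{Passing to polynomial dynamics}
\begin{lemma}\label{lem:poly}
There is a polynomial game on $\R^n$, satisfying Assumption \ref{as:bdd}, whose value on $K$ equals that of the auxiliary game for both payoffs in Lemma \ref{lem:aux}.
\end{lemma}
\begin{proof}
Divide the coordinates into three ordered blocks: first $w$; then $x_3$, $z$, and the partners of $z$; then all the others.
Call a polynomial vector field \emph{triangular} if its components in each block are affine in that block, with coefficients that are polynomials in the earlier blocks.
A polynomial game with triangular $F_{ij}$ satisfies Assumption \ref{as:bdd}, by Gronwall's inequality applied to one block at a time.

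Let $\mathcal K$ be a closed ball whose interior contains the closure of the set swept by the auxiliary trajectories from $K$.
Write $\val$ for the value in mixed strategies of a matrix game in which the row player maximizes.
Let $\mathcal M$ be the set of functions on $\mathcal K\times\R^n$ of the form
\[
(x,p)\mapsto\val\big(p\cdot F_{ij}(x)\big)_{ij}
\]
with triangular $F_{ij}$.
These are Hamiltonians of polynomial games.
We show that the auxiliary Hamiltonian $H$ lies in $\mathcal M$.

\emph{Step 1: closure properties.}
The set $\mathcal M$ is a vector space, because $-\val A=\val(-A^\top)$ and values add when two games are played side by side.
Also, the value of a matrix with entries in $\mathcal M$ lies in $\mathcal M$.
Indeed, given matrices $A^{ij}$, form the matrix with rows $(i,(k_j)_j)$, columns $(j,(l_i)_i)$, and entries $A^{ij}_{k_jl_i}$.
The row player can draw $i$ optimally for the matrix $(\val A^{ij})_{ij}$, and then draw each $k_j$ optimally for $A^{ij}$.
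The column player can do likewise.
So the new matrix has value $\val(\val A^{ij})_{ij}$.
In particular, $\mathcal M$ is closed under maxima, minima, and medians.
The same statements hold for the subspace $\mathcal M_i$ defined by fields whose only nonzero component is the $i$th.

\emph{Step 2: nonsmooth coefficients.}
If $\varphi$ is continuous on $\mathcal K$ and $C\ge\max|\varphi|$, then for any function $\Phi$,
\begin{equation}\label{eq:med}
\varphi_+\Phi=\med(0,\varphi\Phi,C\Phi).
\end{equation}
Call a continuous $\varphi$ a \emph{multiplier} if $\varphi\mathcal M_i\subseteq\mathcal M_i$.
A coordinate $\varphi$ from a block earlier than that of $x_i$ is a multiplier, since $\varphi\Phi=(\varphi+C)\Phi-C\Phi$ and nonnegative factors pass through $\val$.
Multipliers are closed under sums and products, and by \eqref{eq:med} under positive parts.

Using \eqref{eq:med} again with $\Phi=p_i$, we find that $p_i\varphi\in\mathcal M_i$ whenever $\varphi$ is built from constants and the coordinates in the block of $x_i$ by sums, positive parts, and multiplication by multipliers.
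For fixed inputs, each component of the auxiliary dynamics has this form.
For $\dot m$, the reason is that in each product in \eqref{eq:L} and \eqref{eq:tail}, all factors but at most one depend only on $w$, $x_3$, and $z$.

\emph{Step 3: the Hamiltonian.}
The auxiliary dynamics split as $f_1(x,a)+f_2(x,b)$ with $f_1$ affine in $a$.
So $\max_ap\cdot f_1$ is a maximum over the four vertices of the control set, and it lies in $\mathcal M$.

The field $f_2$ is affine in $b$, except for absolute values in its $m$-component, and these carry nonnegative weights.
Replacing them by signs in all possible ways gives finitely many fields $f_{2,i}$ that are affine in $b$.
They differ only in the $m$-component, and $f_2$ is the one for which that component is largest.
Let $\bar b$ range over the vertices of the disturbance set.
We claim that
\begin{align*}
\min_bp\cdot f_2(x,b)=\min\Big\{&\val\big(p\cdot f_{2,i}(x,\bar b)\big)_{i,\bar b},\\
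&\min_{\bar b}p\cdot f_2(x,\bar b)\Big\}.
\end{align*}
The first entry on the right equals $\min_b\max_ip\cdot f_{2,i}(x,b)$, so both entries are at least the left side.
If the $m$-component of $p$ is nonnegative, the first entry equals the left side.
Otherwise $p\cdot f_2$ is concave in $b$, and the second entry does.
This proves the claim.

By Steps 1 and 2, $H\in\mathcal M$.
That is, $H$ agrees on $\mathcal K\times\R^n$ with the Hamiltonian $H^*$ of a polynomial game $f^*$ with triangular fields.

\emph{Step 4: the value.}
Let $f$ denote the auxiliary dynamics.
Choose a smooth $\varphi:\R^n\to[0,1]$ that is supported in $\mathcal K$ and equals $1$ near all auxiliary trajectories from $K$.
The game
\[
\varphi(x)f(x,a,b)+(1-\varphi(x))f^*(x,a^*,b^*),
\]
with inputs $(a,a^*)$ and $(b,b^*)$, has Hamiltonian $\varphi H+(1-\varphi)H^*=H^*$ everywhere.
Multiply both it and $f^*$ by a common cutoff, as in Remark \ref{rem:cutoff}.
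By Theorem \ref{thm:pde}, they have the same value on $K$.

From $K$, the blended game has the same trajectories as $\varphi f$ with $a^*$ and $b^*$ as dummy inputs.
By Theorem \ref{thm:pde} again, dummy inputs do not affect the value.
Finally, $\varphi f$ and $f$ have the same trajectories from $K$, and hence the same value there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\nu\ge2$ with $(1+1/\nu)/n\le\alpha$.
By Lemmas \ref{lem:aux} and \ref{lem:poly}, there is a polynomial game with $v=u$ on $K$ for both payoffs.
On $K\cap\{x_3<0\}$ we have $v=\phi(x_1,x_2)$, so (ii) and (iii) follow from Lemma \ref{lem:whitney}.

For (i), let $0\le c<c'\le1$, and let $k$ be the least integer with $C_1N^{-nk}<(c'-c)/2$.
Then $k\ge1$ and
\[
N^{-nk}\ge\frac{c'-c}{2C_1N^n}.
\]
Apply Lemma \ref{lem:valley} at the level $(c+c')/2$.
The center of the resulting ball has $v<c'$, and $v>c$ on the whole ball.
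By \eqref{eq:sandwich}, the center lies in $\G_{c'}$ and the ball misses $\G_c$.
Its radius is
\[
\tfrac14M^{-k}=\tfrac14\big(N^{-nk}\big)^{(1+1/\nu)/n}\ge\beta(c'-c)^\alpha,
\]
where $\beta>0$ is independent of $c$ and $c'$.
Taking $c'=c+\epsilon$ and $\hat v=v-\epsilon$ gives the bound on $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Divide $K$ into $k^n$ closed cubes $Q$ of diameter $2\sqrt n/k$.
Let $V_k$ consist of the numbers $\min_Qv$ and $\max_Qv$.
Suppose that $\dist(c,V_k)>\epsilon$ and $|\hat v-v|\le\epsilon$.

If $Q$ meets $\G_c$ or $\{\hat v\le c\}$, then $\min_Qv\le c+\epsilon$, and so $\min_Qv<c-\epsilon$.
By \eqref{eq:sandwich}, $Q$ then meets both sets.
The same argument with $\max_Qv$ applies to $\mathcal L_c$ and $\{\hat v>c\}$.
This proves the first assertion, and (i) holds for every $c\notin\bigcup_kV_k$.

For (ii), put $\epsilon_i=2^{-in}i^{-2}$.
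The closed $\epsilon_i$-neighborhood of $V_{2^i}$ has measure at most $4i^{-2}$.
By the Borel-Cantelli lemma, almost every $c$ lies in only finitely many of these neighborhoods.
For such a $c$ and small $\epsilon$, choose $i$ with $\epsilon_{i+1}<\epsilon\le\epsilon_i$.
Then $i\le\log_2(1/\epsilon)$ and
\[
\rho(c,\epsilon)\le2\sqrt n\,2^{-i}\le4\sqrt n\,\big(\epsilon(i+1)^2\big)^{1/n}.
\]

Finally, (iii) holds at every point of differentiability of the monotone function $c\mapsto\operatorname{vol}(K\cap\{v\le c\})$.
\end{proof}

\end{document}
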